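# Generalized Max Flow in O(m log n) Time on Graphs of Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a series-parallel graph with $n$ nodes and $m$ arcs, Beygang, Krumke and Zeck compute a continuous generalized max flow in $O(m^2)$ time, and its value alone in $O(m\log m)$ time. We compute the flow itself in $O(m\log n)$ time and $O(m)$ space. The time bound extends to every network that has treewidth at most two after the source is deleted. Here the arcs may be oriented arbitrarily and may form flow generating cycles. For all other networks, the time grows by an additive polynomial in the number of nodes that survive series and parallel reductions. All algorithms are deterministic and exact. Capacities are finite, and arithmetic operations have unit cost.

**Keywords:** generalized flow, max flow problem, series-parallel graphs, treewidth

## 1 Introduction

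Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed, and no node is isolated. Each arc $a$ has a finite capacity $c_a\ge0$ and a multiplier $\gamma_a>0$. For $f:A\to\mathbb R$, write
$$e_f(v)=\sum_{a\text{ enters }v}\gamma_af(a)-\sum_{a\text{ leaves }v}f(a).$$
We call $f$ a *generalized max flow* if

- $f$ is a *pseudoflow*, that is, $0\le f(a)\le c_a$ for every arc $a$,
- $e_f(v)=0$ for every node $v\notin\{s,t\}$,
- $e_f(t)$ is as large as these conditions permit.

The multiplier of a path is the product of the multipliers of its arcs. Running times count arithmetic operations, comparisons and memory accesses. Space counts stored numbers.

For general networks, Olver and Végh [15] give a strongly polynomial algorithm with running time $O(m^2(m+n\log n)\log m)$. Interior point methods reach nearly linear time on moderately dense graphs [12] and for small treewidth [11], but their bounds are for approximate solutions and depend on the accuracy.

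A *two-terminal series-parallel graph* (sp graph) is a single arc or a composition of two smaller sp graphs. A series composition glues the sink of the first to the source of the second. A parallel composition glues source to source and sink to sink. A decomposition tree recording these steps can be found in linear time [17].

Beygang, Krumke and Zeck [3] (see also [14]) prove that a greedy strategy is optimal on sp graphs. They obtain the flow in $O(m^2)$ time. Their second algorithm takes $O(m\log m)$ time but returns only the value. We improve on this as follows.

- On sp graphs, we compute the flow in $O(m\log n)$ time and $O(m)$ space (Theorem 3.1). The greedy strategy itself can be run in $O(m+q\log m)$ time, where $q$ is the number of arcs it saturates (Theorem 2.2).
- The time bound $O(m\log n)$ holds whenever $G-s$ has treewidth at most two, with arc directions ignored. This includes outerplanar networks with arbitrary terminals and the Wheatstone bridge, where the greedy strategy can fail.
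- For arbitrary $G$, the time is $O(m\log n+\sum_B\kappa_B^\alpha)$. Here $B$ ranges over blocks of $G-s$, the number $\kappa_B$ counts the nodes of $B$ left after series and parallel reductions, and $\alpha$ is an absolute constant.

Both algorithms of [3] sort the multipliers when $G$ consists of parallel arcs, whereas our main bound is linear for fixed $n$. For the value alone on sp graphs, however, we gain only when $m$ is superpolynomial in $n$. We do not settle whether linear time is possible in general, and we do not treat integral flows.

The closest earlier technique is that of Booth and Tarjan [6] for minimum cost flows in sp graphs. They merge lists held in search trees and obtain the flow in $O(m\log m)$ time and $O(m\log^*m)$ space. Section 2.2 follows their plan and the recursion of [3], with the merging bound of Brown and Tarjan [7]. It adds node supplies, the rescaling that multipliers require, and the recovery of the generalized flow. Kaplan and Nussbaum [13] solve the ordinary minimum cost flow problem on outerplanar graphs in $O(n\log^2n)$ time, and also work block by block.

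Section 2.1 takes a different route. It combines shortest path computations on tree decompositions [8], lazy flow updates along paths [16], and the sparsity of unions of consistently chosen shortest paths [10]. The progress argument in Section 3.1 adapts the one in Clarkson's linear programming algorithm [9].

## 2 Generalized Max Flow for Series-Parallel Graphs

We first implement the greedy strategy with logarithmic time per step. We then give a dynamic program that also handles supplies and demands at the nodes. These will allow us to reverse arcs in Section 3.

### 2.1 Greedy Algorithm

Call a directed path *best* if its multiplier is largest among the paths under consideration. The greedy strategy repeatedly sends as much as possible along a best $s$–$t$ path of unsaturated arcs, and never uses backward arcs. It may also be stopped once a prescribed amount has left $s$. We use the following result.

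**Theorem 2.1** ([3, Section 2.1]). *On an sp graph, a complete run of the greedy strategy ends with a generalized max flow.*

Since sp graphs are acyclic and have treewidth at most two, the next theorem applies to them.

**Theorem 2.2.** *Let $G$ be acyclic with treewidth bounded by a constant. A run of the greedy strategy, including the resulting flow on every arc, can be computed in $O(m+q\log m)$ time and $O(m)$ space, where $q\le m$ is the number of saturated arcs.*

We work on a binary *cluster tree* whose leaves are the arcs of $G$. A vertex $X$ of this tree is identified with the set of arcs below it. Its *boundary* $\partial X$ consists of the nodes incident with $X$ that belong to $\{s,t\}$ or are also incident with an arc outside $X$.

We need depth $O(\log m)$ and $|\partial X|\le\beta$ for a constant $\beta$. For fixed treewidth $w$, a binary tree decomposition of depth $O(\log n)$ and width at most $3w+2$ can be computed in linear time [4, 5]. Assign every arc to a bag containing its ends, and attach to every bag a balanced binary tree on its arcs. Split vertices with three children, remove subtrees without arcs, and suppress vertices with one child. Every boundary now lies in the union of one bag and $\{s,t\}$, as required.

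The algorithm deletes saturated arcs one at a time. An arc is *live* until it is deleted.

**Definition 2.1.** A *skeleton* of a cluster $X$ is a set of pairwise arc-disjoint paths of live arcs in $X$, called *links*, with the following property. For all distinct $u,v\in\partial X$, if $X$ contains a live $u$–$v$ path, then some best such path is a concatenation of links.

For a leaf, we take its arc as the only link, or no link if the arc has been deleted. The next lemma shows that skeletons need not grow towards the root.

**Lemma 2.3.** *Suppose that the children $Y,Z$ of $X$ have skeletons with at most $2\beta^6$ links each, given by their ends and multipliers. In constant time, we can construct a skeleton of $X$ with at most $2\beta^6$ links, each of which is a concatenation of links of $Y$ and $Z$.*

*Proof.* Let $D$ be the digraph whose arcs are the links of $Y$ and $Z$. It is acyclic and has constant size.

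A best live path in $X$ between $u,v\in\partial X$ splits into maximal subpaths within $Y$ or within $Z$. The ends of each subpath lie in the boundary of that child. We may therefore replace it by a concatenation of links without lowering the multiplier. The result is a path because $G$ is acyclic. Hence a best $u$–$v$ path in $D$ is also best in $X$.

Give the $i$-th arc of $D$ the weight $2^i$. For each ordered pair of distinct nodes of $\partial X$ joined by a path, choose the unique best path in $D$ of least weight. This yields $j\le\beta^2$ paths. Every subpath of a chosen path is the best path of least weight between its own ends. So two chosen paths that meet agree from their first common node to their last.

Mark the ends of the chosen paths and of their pairwise intersections. At most $2j^2$ nodes are marked. Cut every chosen path at all its marked nodes, which gives at most $2j^3$ pieces.

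If pieces of two different paths share an arc, then both lie in the intersection of these paths, since its ends are marked. They are bounded by the same marked nodes and so coincide. The distinct pieces are therefore arc-disjoint and form the required skeleton. □

*Proof of Theorem 2.2.* Build all skeletons bottom-up in $O(m)$ time. A link $L$ of an inner cluster is stored as a sequence of *parts* $L_1,\dots,L_k$, which are links of the children. Every link is a part of at most one link. Let $g_i$ be the product of the multipliers of $L_1,\dots,L_{i-1}$.

Each link stores a *pending amount* $p(L)$, initially zero. The current flow $f$ is the sum, over all links $L$, of the path flow that enters $L$ with $p(L)$ units. Deleted arcs keep their pending amounts and still contribute to this sum. Each link also stores a number $c(L)$, subject to
$$c(L)=\begin{cases}c_a-p(L)&\text{if $L$ is the link of the leaf $a$,}\\ \min_i c(L_i)/g_i-p(L)&\text{otherwise.}\end{cases}\tag{1}$$

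To *send* $\delta$ on $L$, add $\delta$ to $p(L)$ and subtract it from $c(L)$. To *push* $L$, send $g_i\,p(L)$ on each part $L_i$ and then set $p(L)=0$, leaving $c(L)$ unchanged. A push takes constant time and preserves both $f$ and (1). Sending on a link of the root also preserves (1).

Let $f_L$ be the flow contributed by $L$, its parts, their parts, and so on. For an arc $a$ on $L$, let $g_L(a)$ be the multiplier of the portion of $L$ before $a$. Induction on (1) gives
$$c(L)=\min_{a\in L}\frac{c_a-f_L(a)}{g_L(a)},$$
and a minimizing arc is found by repeatedly passing to a part that attains the minimum in (1).

If $L$ belongs to the root, then $f_L(a)=f(a)$ for all $a\in L$, because each cluster has at most one link through $a$. In this case, $c(L)$ is exactly the amount that can still enter $L$.

Since the boundary of the root lies in $\{s,t\}$, its skeleton consists of a single best live $s$–$t$ path $L$ whenever one exists. As long as it does, perform the following round.

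1. Send $c(L)$ on $L$. If a prescribed total would be exceeded, send only the missing amount and end the run.
2. Descend from $L$ to a minimizing arc $a$, which is now saturated.
3. Push all links of all proper ancestors of the leaf $a$, from the root downwards.
4. Delete $a$ and rebuild the skeletons of these ancestors by Lemma 2.3. Give the new links pending amount zero, and compute their numbers $c(\cdot)$ from (1).

The links of the ancestors that are discarded in Step 4 have pending amount zero, so $f$ is preserved. The skeletons of clusters not containing $a$ stay valid.

Every unsaturated arc is live. Thus a round that sends a positive amount is a greedy step, and a round that sends nothing only deletes a saturated arc. When no live $s$–$t$ path remains, the greedy run is complete.

There are at most $q+1$ rounds, each taking $O(\log m)$ time. Finally, we push all links top-down in $O(m)$ time and read $f$ from the leaves. Each cluster occupies constant space. □

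The same proof works with unit multipliers if paths are compared by total cost. The resulting greedy strategy finds a minimum cost maximum flow in an sp graph [2]. We thus also obtain that flow in $O(m\log m)$ time and $O(m)$ space, which removes the factor $\log^*m$ from the space bound of [6].

### 2.2 Dynamic Programming Algorithm with Supplies

Let $G$ be an sp graph with source $u$ and sink $w$. Every other node $v$ has a *supply* $b_v\in\mathbb R$, which may be negative. Define $h(x)$ as the maximum of $e_f(w)$ over all pseudoflows with
$$x+e_f(u)\ge0,\qquad b_v+e_f(v)\ge0\quad(v\ne u,w).$$
If there is no such pseudoflow, put $h(x)=-\infty$.

**Definition 2.2.** A *profile* is a function that equals $-\infty$ to the left of a point $x_0$, is continuous, concave, piecewise linear and strictly increasing on an interval $[x_0,\bar x]$, and is constant on $[\bar x,\infty)$. It is represented by the starting point $(x_0,y_0)$ of its graph and a list of *segments* $(\Delta x,\Delta y)$ with positive entries and nonincreasing slopes $\Delta y/\Delta x$. The list is empty if $x_0=\bar x$.

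**Theorem 2.4.** *For an sp graph with arbitrary supplies, either $h\equiv-\infty$ or $h$ is a profile with at most $m$ segments. In $O(m\log m)$ time, we can decide which case holds and compute the profile. Given any $x\ge x_0$, a pseudoflow attaining $h(x)$ can be found within the same time bound.*

*Proof.* We derive the recursion, implement it, and then trace it backwards.

*The recursion.* A single arc has starting point $(0,0)$ and the segment $(c_a,\gamma_ac_a)$, which is omitted if $c_a=0$. Let $G$ be composed of $G_1$ and $G_2$, with functions $h_1$ and $h_2$. If either function is identically $-\infty$, then so is $h$. Assume that both are profiles.

For a parallel composition,
$$h(x)=\max_{x_1+x_2=x}\bigl(h_1(x_1)+h_2(x_2)\bigr).$$
By concavity, we obtain $h$ by adding the starting points and merging the lists by slope.

For a series composition with middle node $v$, monotonicity gives
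$$h(x)=h_2\bigl(h_1(x)+b_v\bigr).$$
Let $Z_1$ be the interval of finite values of $h_1+b_v$, and let $\xi$ be the inverse of its strictly increasing part. Let $Z_2$ be the interval $[x_0,\bar x]$ of $h_2$. There are three cases.

- If $Z_1$ lies strictly to the left of $Z_2$, then $h\equiv-\infty$.
- If $Z_1$ lies strictly to the right of $Z_2$, then $h$ equals $\max h_2$ wherever $h_1$ is finite, and its list is empty.
- Otherwise, the increasing part of the graph of $h$ is $\{(\xi(z),h_2(z)):z\in Z_1\cap Z_2\}$.

In the last case, cut $Z_1\cap Z_2$ at the values of $z$ where a segment of either list ends. A cell of length $\ell$ on which the two profiles have slopes $\Gamma_1$ and $\Gamma_2$ yields the segment
$$(\ell/\Gamma_1,\ \ell\,\Gamma_2).\tag{2}$$
The slopes $\Gamma_1\Gamma_2$ are nonincreasing, so $h$ is a profile. For both compositions, the new list is no longer than the old lists together. This proves the bound of $m$ segments.

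*One composition.* Store each list at the leaves of a 2–3 tree [1]. A tree vertex holds the sums of $\Delta x$ and $\Delta y$ below it and the slope of its last segment. It also holds two scale factors, which are passed to its children when it is visited. We can then multiply all $\Delta x$, or all $\Delta y$, by a positive number in constant time.

On lists with $N$ segments, the usual tree operations take $O(\log(N+2))$ time. We can search by slope or by either prefix sum, split at the position found, and concatenate. A split may divide one segment into two.

Suppose that one list has $N$ segments and the other has $k$. Copy the latter into an array.

For a parallel composition, cut the tree at the $k$ slopes in the array, insert the array's segments at the cuts, and concatenate.

For a series composition, cut the tree at the at most $k+1$ values of $z$ that delimit the array's segments. Discard the portions outside $Z_1\cap Z_2$. By (2), each remaining portion needs just one scaling. If the tree belongs to $G_1$, multiply its $\Delta y$ by the corresponding $\Gamma_2$. If it belongs to $G_2$, divide its $\Delta x$ by the corresponding $\Gamma_1$. Then concatenate. The new starting point takes one further search.

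We organize these operations recursively: split at the middle cut, process both halves, and concatenate the results. Level $j$ has at most $2^j$ calls, whose trees have total size $O(N+k)$. By concavity of the logarithm, this level costs
$$O\Bigl(2^j\log\bigl(2+(N+k)/2^j\bigr)\Bigr).$$
Summing over the levels, for which $2^j=O(k+1)$, gives
$$O\Bigl((k+1)\log\bigl(2+N/(k+1)\bigr)\Bigr).\tag{3}$$

*Total time.* Always use the array for the subgraph with fewer arcs. Let the two subgraphs have $m'\ge m''$ arcs. The expression in (3) increases with $k$ and $N$, so the composition costs $O(m''\log(1+m'/m''))$. Moreover,
$$m''\log\frac{m'+m''}{m''}\le(m'+m'')\log(m'+m'')-m'\log m'-m''\log m''.$$
The right-hand sides telescope to $m\log m$ over the decomposition tree.

*Recovering the flow.* Record all memory writes, so that the compositions can be undone in reverse order in $O(m\log m)$ total time. Assign the amount $x$ to the whole graph. When we undo the composition of a subgraph with assigned amount $x'$, we assign amounts $x_1,x_2$ to its children as follows.

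In the series case, take $x_1=x'$ and $x_2=h_1(x')+b_v$.

In the parallel case, suppose first that $x'\ge\bar x$. Give $G_1$ its own value $\bar x$, and give the rest to $G_2$. Otherwise, before undoing the merge, find the slope $\Gamma$ of a segment containing $x'$. After undoing it, find the abscissas $x_i^-$ and $x_i^+$ at which the segments of $h_i$ with slope $>\Gamma$ and $\ge\Gamma$, respectively, are used up. Then $x_1^-+x_2^-\le x'\le x_1^++x_2^+$. Put
$$x_1=\min\{x_1^+,\,x'-x_2^-\},\qquad x_2=x'-x_1.$$
We have $x_i\in[x_i^-,x_i^+]$, so this split attains the maximum in the recursion.

Finally, an arc $a$ with assigned amount $x'$ gets the flow $\min\{x',c_a\}$. By induction, the resulting pseudoflow is feasible in every subgraph and attains its function at the assigned amount. The searches take $O(\log m)$ time per composition. □

## 3 Generalized Max Flow for Treewidth Two and Beyond

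Now let $G$ be arbitrary. Connectivity, blocks and treewidth refer to the underlying undirected multigraph without loops. Components of $G-s$ that do not contain $t$ cannot contribute to the objective. We discard them and give their arcs zero flow.

The *root* of a block $B$ of $G-s$ is its node nearest to $t$. Consider two reductions on $B$:

- merge two parallel edges;
- suppress a node other than the root that has degree two and two distinct neighbors, replacing its edges by one edge.

When neither applies, we call the remaining graph a *kernel* of $B$. Let $\kappa_B$ be the largest number of nodes in a kernel of $B$.

**Theorem 3.1.** *There is an absolute constant $\alpha$ such that a generalized max flow can be computed in time*
$$O\Bigl(m\log n+\sum_B\kappa_B^\alpha\Bigr).$$
*If $G-s$ has treewidth at most two, the time is $O(m\log n)$. If $G$ is an sp graph, this time is achieved with $O(m)$ space.*

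The proof passes through a relaxation in which nodes may keep an excess.

**Definition 3.1.** Given a network without loops, supplies $b_v\in\mathbb R$ and a root $r$, the *supply problem* is to maximize $b_r+e_f(r)$ over all pseudoflows satisfying $b_v+e_f(v)\ge0$ for $v\ne r$.

Olver and Végh [15, Theorem 2.1] solve the uncapacitated form of this problem in $O(mn(m+n\log n)\log(n^2/m))$ operations. As they explain, capacities can be removed by adding a node for each arc. We only need the consequence that an instance with at most $M$ nodes and at most $M$ arcs can be solved in $O(M^4)$ time.

### 3.1 Aggregation Algorithm

**Theorem 3.2.** *A supply problem with nonnegative supplies can be solved in $O(m\log n+n^\alpha)$ time and $O(m+n^\alpha)$ space, where $\alpha$ is an absolute constant.*

*Proof.* Delete arcs of capacity zero. A *bundle* consists of all arcs with a given tail and head, so there are at most $d=n^2$ bundles. Put
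$$K=4d^2(d+1)^2,\qquad M=8K(d+1)^2.$$
If $m\le M$, use [15]. Assume from now on that $m>M$.

For a bundle $e$, let $\varphi_e(x_e)$ be the largest amount it can deliver when $x_e$ units enter it. This function is concave and piecewise linear. It is obtained by filling the arcs in order of nonincreasing multiplier, with ties broken by index. The supply problem is equivalent to choosing the amounts $x_e$, with each bundle delivering $\varphi_e(x_e)$.

Without sorting, halve the bundles repeatedly at their medians until they consist of *groups* of at most $m/K$ consecutive arcs. Linear-time selection does this in $O(m\log K)=O(m\log n)$ time. A group created by a split has more than $m/(3K)$ arcs, so there are at most $d+3K$ groups. Each group corresponds to a compact interval in the domain of its function $\varphi_e$.

A group is either *expanded* or *aggregated*, and initially all are aggregated. In the *coarse instance*, expanded groups keep their arcs. An aggregated group $J$ becomes one arc with
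$$\text{capacity }C_J=\sum_{a\in J}c_a\qquad\text{and multiplier }\frac1{C_J}\sum_{a\in J}\gamma_ac_a.$$
Spreading its flow in proportion to the capacities turns a coarse solution into an original solution of equal value. The coarse instance is feasible because the supplies are nonnegative. Its bundle functions $\psi_e$ arise from the $\varphi_e$ by taking the chord over the interval of each aggregated group.

Perform $d+1$ rounds. In each round, solve the coarse instance recursively and let $x=(x_e)$ be the resulting amounts. Then expand every aggregated group whose interval contains the corresponding $x_e$. There are at most two such groups per bundle. Return the solution of the last round.

*Correctness.* Fix an optimal vector $x^*$ of the original instance, with value $\mathrm{OPT}$. Call a group of bundle $e$ *critical* if $x_e^*$ lies in the interior of its interval. At most $d$ groups are critical, so some round expands no critical group. Consider the functions $\psi_e$ and the solution $x$ of this round.

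We claim that, for all sufficiently small $\varepsilon>0$ and every bundle $e$,
$$\psi_e\bigl((1-\varepsilon)x_e+\varepsilon x_e^*\bigr)\ge(1-\varepsilon)\psi_e(x_e)+\varepsilon\varphi_e(x_e^*).\tag{4}$$

If $x_e=x_e^*$, this point is not interior to an aggregated group, since that group would be critical and would be expanded. Hence $\psi_e(x_e)=\varphi_e(x_e)$, and (4) follows.

Otherwise, let $\ell$ be the affine function that agrees with $\psi_e$ on a short interval from $x_e$ towards $x_e^*$. This interval lies within one group.

- If the group is already expanded, then $\ell$ is a supporting line of $\varphi_e$.
- If it is aggregated, it is expanded in this round and hence is not critical. Then $\ell$ extends a chord of $\varphi_e$ over an interval whose interior avoids $x_e^*$.

In both cases, concavity gives $\ell(x_e^*)\ge\varphi_e(x_e^*)$, which proves (4).

Let $z$ be the coarse optimum in this round. By (4), the vector $(1-\varepsilon)x+\varepsilon x^*$ is feasible for the coarse instance and has value at least $(1-\varepsilon)z+\varepsilon\,\mathrm{OPT}$. Thus $z=\mathrm{OPT}$. Expanding groups never lowers the coarse optimum, so the last solution is optimal as well.

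*Running time.* Each coarse instance is preceded by at most $d$ rounds. Its number of arcs is therefore at most
$$d+3K+2d^2\frac mK\le\frac{m}{(d+1)^2}.$$
At recursion depth $j$, there are at most $(d+1)^j$ instances, each with at most $m/(d+1)^{2j}$ arcs. The work outside the base cases forms a geometric series with sum $O(m\log n)$.

A call at depth $j$ can recurse only if $(d+1)^j\le\sqrt m$. Hence there are $O(d\sqrt m)$ base cases. Their total cost is
$$O(dM^4\sqrt m)=O(m+d^2M^8)=O(m+n^{100}).$$
The instances on the recursion stack occupy $O(m)$ space, and one base case occupies $O(M^4)$. So $\alpha=100$ suffices; we have not optimized this constant. □

### 3.2 Reduction Algorithm

We next combine the two previous algorithms to solve a single block.

**Lemma 3.3.** *Let $B$ be a block with $m_B$ arcs, root $r$ and nonnegative supplies. Its supply problem can be solved in $O(m_B\log m_B+\kappa_B^\alpha)$ time.*

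*Proof.* Compute a kernel in $O(m_B\log(m_B+1))$ time, using a dictionary to detect parallel edges. Each kernel edge represents a subgraph $G_i$ built by series and parallel compositions, apart from the directions of its arcs. The inner nodes of $G_i$ meet no other arcs of $B$.

Direct the kernel edges arbitrarily, and propagate these directions backwards through the reductions. This prescribes a direction for every arc. If $a=(v,v')$ points the wrong way, replace it by an arc $a'=(v',v)$ with capacity $\gamma_ac_a$ and multiplier $1/\gamma_a$. Subtract $c_a$ from $b_v$ and add $\gamma_ac_a$ to $b_{v'}$. The substitution
$$f(a)=c_a-f(a')/\gamma_a$$
is a bijection between pseudoflows and preserves supply plus net inflow at every node.

Each $G_i$ is now an sp graph, possibly with negative supplies. The original zero flow corresponds to a feasible pseudoflow, so Theorem 2.4 yields a profile $h_i$.

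Let $G_i$ have source $u$, sink $w$ and starting point $(x_0,y_0)$. Replace $G_i$ by parallel arcs from $u$ to $w$, one for each segment, with capacity $\Delta x$ and multiplier $\Delta y/\Delta x$. Subtract $x_0$ from $b_u$ and add $y_0$ to $b_w$.

This replacement preserves the optimum. Suppose that a pseudoflow in $G_i$ is feasible at the inner nodes, takes $x$ from $u$, and delivers $y$ to $w$. Then $x\ge x_0$ and $y\le h_i(x)$. Filling the new arcs in order delivers $h_i(x)-y_0$ and uses at most $x-x_0$. Conversely, if $x'$ units enter the new arcs, they deliver at most $h_i(x_0+x')-y_0$. Theorem 2.4, applied at $x_0+x'$, gives a pseudoflow in $G_i$ that is at least as good at both terminals.

The new instance has at most $\kappa_B$ nodes and $m_B$ arcs. The first conversion turns the original zero flow into a feasible solution $f_0$ of it. Pass to the residual network of $f_0$, with supplies $b_v+e_{f_0}(v)\ge0$. This is an equivalent instance with at most $2m_B$ arcs, and Theorem 3.2 solves it.

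Converting the solution back takes one flow recovery in each $G_i$. Since these subgraphs partition the arcs of $B$, the time bound follows. □

If the kernel is a single edge, Theorem 3.2 is not needed. We can direct this edge towards $r$ and evaluate its profile at the supply of the other end.

*Proof of Theorem 3.1.* We solve the relaxation and then restore flow conservation.

*The relaxation.* Replace the equations $e_f(v)=0$ by $e_f(v)\ge0$. It is then optimal to saturate the arcs from $s$ to other nodes and to leave the arcs into $s$ empty. A loop at another node is saturated if its multiplier exceeds one, and is empty otherwise. Recording these fixed amounts as supplies gives a supply problem on $G-s$ with root $t$ and nonnegative supplies.

If $m>n^\alpha$, Theorem 3.2 solves this problem in $O(m\log n)$ time and $O(m)$ space.

Otherwise, $\log m=O(\log n)$. Process the blocks from the leaves of the block tree towards $t$. A leaf block meets the remaining graph only in its root, so it is optimal to maximize the amount available there. Apply Lemma 3.3, replace the supply of the root by the optimal value, and remove the other nodes of the block. Supplies stay nonnegative because zero flow is feasible. The total time is $O(m\log n+\sum_B\kappa_B^\alpha)$.

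*Restoring conservation.* Let $f$ be the resulting pseudoflow on $G$. Let $R$ be the set of nodes outside $\{s,t\}$ that reach $t$ in $G-s$ along arcs with positive flow. For $v\in R$, put
$$I_v=\sum_{a\text{ enters }v}\gamma_af(a).$$
This is at least the outflow of $v$, which is positive. Set $\lambda_t=1$ and $\lambda_v=0$ for $v\notin R\cup\{t\}$, and consider the system
$$\lambda_v=\sum_{a=(v,w)}\frac{f(a)}{I_v}\,\lambda_w\qquad(v\in R).\tag{5}$$

The coefficients are the transition probabilities of a Markov chain that stops with the remaining probability or on leaving $R$. Every state of $R$ can reach $t$, so the transition matrix $Q$ on $R$ satisfies $Q^j\to0$. Thus (5) has a unique solution. It gives the probabilities of reaching $t$ and hence lies in $[0,1]^R$.

Define $f'(a)=\lambda_wf(a)$ for every arc $a=(v,w)$. This is a pseudoflow, and (5) gives conservation on $R$. At any other node outside $\{s,t\}$, both inflow and outflow vanish. At $t$, the inflow is unchanged and the outflow does not increase. So $f'$ is feasible and attains the optimum of the relaxation, which makes it a generalized max flow.

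It remains to solve (5) quickly. If $m>n^\alpha$, ordinary Gaussian elimination takes $O(m+n^3)=O(m)$ time and space.

Otherwise, eliminate the variables block by block in the order used above. Within a block, take the suppressed nodes in order, and then the kernel nodes other than the root. Skip nodes outside $R$. No pivot vanishes: the powers of every principal submatrix of $Q$ tend to zero, so every principal submatrix of the system is nonsingular.

When a suppressed node is eliminated, its variable is coupled only to its two neighbors in the partly reduced graph. Any new coupling lies on the edge created by the suppression. This step therefore takes a constant number of dictionary operations. Eliminating a kernel takes $O(\kappa_B^3)$ time. Elimination and back substitution thus fit within the claimed bound.

*Treewidth two.* The reductions produce minors and keep a block 2-connected as long as it has at least three nodes. A simple 2-connected graph of treewidth at most two is a spanning subgraph of a 2-tree, so it has at least two nodes of degree two. One of them is not the root and can be suppressed. Hence $\kappa_B=2$ for every block. There are at most $m$ blocks, so the time is $O(m\log n)$.

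*Linear space for sp graphs.* If $m>n^\alpha$, the procedure above already uses $O(m)$ space. If $m\le n^\alpha$, we use Theorems 2.1 and 2.2 instead, which give $O(m\log m)=O(m\log n)$ time and $O(m)$ space. □
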